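# Optimal dictionaries for random data have many more atoms than samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized dictionary learning is equivalent to a convex problem once the dictionary is allowed enough atoms. For $T$ samples in dimension $d$, the subspace objective needs at most $d$ atoms and sparse coding needs at most $T$. The elastic net interpolates between the two, and Le and White expected it to select a size between $d$ and $T$. We determine this size on Gaussian data, up to a logarithmic factor, for every fixed elastic-net parameter $\nu\in(0,1)$. If the cosine between samples is below $1-\nu$, the optimal dictionary has exactly $T$ atoms and memorizes the data. If it is above $1-\nu$, the smallest optimal dictionary has between $cT\sqrt{d/\log T}$ and $CT\sqrt{d\log T}$ atoms. This is $T^{3/2+o(1)}$ when $T$ is proportional to $d$. For the closely related $s$-support norm, we show that pure noise can require a constant fraction of the worst-case bound $dT$. The proofs count atoms through the degrees of freedom spent on learning the codes.

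## 1 Introduction

Dictionary learning approximates a data matrix $X\in\mathbb R^{d\times T}$ by a product $DH$. The $k$ columns of $D$ are the atoms, and each row of $H$ records how one atom is used across the samples. Regularizers on these columns and rows determine the kind of representation that is learned. An $\ell_2$ norm on the rows gives a low-dimensional representation, an $\ell_1$ norm gives a sparse one, and the elastic net is meant to give one that is both sparse and compact.

These models are appealing because they have an induced convex form (Bach et al., 2008). When $k$ is large enough, the regularizers on the factors induce a norm on the product, which can be used to certify that a local solution is globally optimal (Haeffele and Vidal, 2017; Le and White, 2016). The reach of such certificates depends on how many atoms the convex optimum has.

This number is understood only in special cases. It is at most $d$ for the $\ell_2$ norm, at most $T$ for the $\ell_1$ norm, and at most $dT$ in general, by Carathéodory's theorem. Le and White (2016) leave the elastic-net case open. They anticipate $d<k<T$, use $k=T$ as the least constrained reference in their experiments, and state their guarantee for the smoothed elastic net in the range $d\le k\le T$. Examples that need many more atoms are known, but they are specially constructed (see Section 7). They leave open the possibility that $T$ atoms suffice for ordinary data.

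In this work, we rule out that possibility.

> On independent Gaussian samples with a large enough common mean, the smallest optimal elastic-net dictionary has $T\sqrt d$ atoms, up to a factor of order $\sqrt{\log T}$.

Theorem 5 proves both bounds and locates the mean at which the size jumps from $T$ to this order. Theorem 8 shows that, for the $s$-support norm, centered Gaussian noise can require $\Omega(dT)$ atoms. The general bound $dT$ therefore cannot be improved by more than a constant, even for random data. To our knowledge, these are the first lower bounds exceeding $T$ for these objectives on random data.

We never compute an optimal dictionary. We compare the degrees of freedom of the optimal fit with those of a ridge regression in which the codes $H$ are frozen. Stein's identity shows that the difference is large. We then show that each atom accounts for little of it, because the residual is a Lipschitz and symmetric function of the data and so inherits Gaussian concentration.

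Section 2 defines the models, and Section 3 develops the counting method. We apply it to the elastic net in Section 4 and to the $s$-support norm in Section 5. We then discuss the choice of $k$ (Section 6), related work (Section 7) and the remaining gaps (Section 8).

## 2 Dictionary learning models

In this section, we define the objectives and the data model, and record the optimality conditions.

### 2.1 Objectives and their inner dimension

Let $D\in\mathbb R^{d\times k}$ and $H\in\mathbb R^{k\times T}$, and write $h_i\in\mathbb R^T$ for the $i$th row of $H$, viewed as a column vector. Given a norm $\|\cdot\|_r$ on $\mathbb R^T$, the objective is

$$F_X(D,H)=\tfrac12\|X-DH\|_F^2+\tfrac\alpha2\sum_{i=1}^k\big(\|D_{:i}\|_2^2+\|h_i\|_r^2\big).\tag{1}$$

The induced regularizer $R_k(Z)$ is the minimum of $\frac12\sum_i(\|D_{:i}\|_2^2+\|h_i\|_r^2)$ subject to $DH=Z$. Its limit $R_\infty$ is a norm, whose dual unit ball is

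$$K=\{Y\in\mathbb R^{d\times T}:\ \|Yh\|_2\le\|h\|_r\text{ for all }h\}$$

(Bach et al., 2008, Propositions 1 and 2). Moreover, $R_\infty=R_{dT}$ (Haeffele and Vidal, 2017, Proposition 2). The value of the convex problem is

$$V(X)=\min_Z\ \tfrac12\|X-Z\|_F^2+\alpha R_\infty(Z).$$

**Definition (Optimal inner dimension).** A pair $(D,H)$ is *optimal* if $F_X(D,H)=V(X)$. The least $k$ for which an optimal pair exists is $k^*(X)$.

We study two row norms. The **elastic-net norm** is

$$\|h\|_r^2=\|h\|_2^2+\gamma\|h\|_1^2,\qquad\gamma>0 .$$

Le and White use $\nu\|h\|_2^2+(1-\nu)\|h\|_1^2$ with a weight $\alpha'$. Rescaling the two factors turns their objective into (1), with $\gamma=(1-\nu)/\nu$ and $\alpha=\alpha'\sqrt\nu$.

The **$s$-support norm** has as its unit ball the convex hull of the $s$-sparse Euclidean unit vectors. It is at least $\|h\|_2$, with equality for $s$-sparse $h$. It is within a factor $\sqrt2$ of the elastic-net norm with $\gamma=1/s$ (Argyriou et al., 2012).

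### 2.2 Random data

**Assumption 1.** The data are $X=\sqrt\beta\,w\mathbf 1^\top+\Xi$, where $w\in\mathbb R^d$ is a fixed unit vector and $\Xi$ has independent $N(0,1/d)$ entries. The parameters $\alpha\in(0,1)$, $\beta\ge0$ and $\gamma$ are fixed, while $d\to\infty$ with $T\ge4d$ and $\log T=o(d)$.

The samples are thus independent, and the cosine between two of them tends to $\beta/(1+\beta)$.

We write *whp* for "with probability tending to one", and use $O_P$ and $o_P$ in the usual sense. Positive constants $c,C$ depend only on $\alpha,\beta,\gamma$ and may change between lines. Deterministic estimates are claimed for all large $d$. Columns of $X,\Xi,Y$ are $x_t,\xi_t,y_t$, and $Y_S$ is the submatrix with columns in $S$. An unmarked norm is the Euclidean or operator norm.

Put $\varepsilon=\sqrt{(\log T)/d}$, so that $\varepsilon\to0$ and $1/\sqrt d=o(\varepsilon)$. Standard tail bounds and a union bound give that, whp,

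$$\text{all entries of }\ \Xi^\top\Xi-I\ \text{ and of }\ \zeta:=\Xi^\top w\ \text{ are at most }C\varepsilon\text{ in absolute value.}\tag{2}$$

### 2.3 Optimality conditions

Let $g_X(Y)=\alpha\langle X,Y\rangle-\frac{\alpha^2}2\|Y\|_F^2$, and let $Y(X)$ be its maximizer over $K$. Equivalently, $\alpha Y(X)$ is the projection of $X$ onto $\alpha K$. Expanding the squares gives, for arbitrary $Y,D,H$,

$$F_X(D,H)-g_X(Y)=\tfrac12\|X-\alpha Y-DH\|_F^2+\tfrac\alpha2\|D-YH^\top\|_F^2+\tfrac\alpha2\sum_i\big(\|h_i\|_r^2-\|Yh_i\|^2\big).\tag{3}$$

**Lemma 1.** *We have $V(X)=g_X(Y(X))$. For $Y\in K$, the conditions*

$$D=YH^\top,\qquad X=Y(\alpha I+H^\top H),\qquad\|Yh_i\|=\|h_i\|_r\ \text{ for all }i\tag{4}$$

*hold if and only if $Y=Y(X)$ and $(D,H)$ is optimal.*

*Proof.* For $Y\in K$, every term on the right of (3) is nonnegative, and all of them vanish exactly under (4). It remains to show that the gap can be zero. Let $Y=Y(X)$ and $Z=X-\alpha Y$. The projection property gives $\langle Z,Y\rangle=\max_{Y'\in K}\langle Z,Y'\rangle=R_\infty(Z)$. Hence $\frac12\|X-Z\|_F^2+\alpha R_\infty(Z)=g_X(Y)$. ∎

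From now on, $Y=Y(X)$ unless stated otherwise.

## 3 Counting atoms with degrees of freedom

For the lasso, the degrees of freedom count the active variables. Here they do not count the atoms, because each atom can also move in $\mathbb R^d$. In this section, we subtract the contribution of that motion.

### 3.1 Excess degrees of freedom

Both row norms are semialgebraic, and $k^*\le dT$. By definable choice and $C^1$ cell decomposition (van den Dries, 1998, Chapters 6 and 7), we can select an optimal $H=H(X)$ with $k^*(X)$ rows that has the following property. On an open set of full measure, $k^*$ and the sign pattern of $H$ are locally constant, and $H$ is continuously differentiable. We fix such a selection and call the points of this set *regular*. Random data are almost surely regular.

Put $M=H^\top H$ and $P=\alpha(\alpha I+M)^{-1}$, so that $\alpha Y=XP$. With $H$ frozen, minimizing over $D$ is a ridge regression:

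$$\min_D F_{X'}(D,H)=\tfrac12\operatorname{tr}(X'PX'^\top)+\tfrac\alpha2\sum_i\|h_i\|_r^2 .\tag{5}$$

The Hessian of (5) in $X'$ is the operator $\mathcal P:U\mapsto UP$ on $\mathbb R^{d\times T}$. Let $\mathcal J$ be the Jacobian of $X\mapsto\alpha Y(X)$ at a regular point. This map is 1-Lipschitz and is the gradient of the convex function $V$. Both $\mathcal P$ and $\mathcal J$ are therefore symmetric with spectrum in $[0,1]$.

**Definition (Excess degrees of freedom).** Let $\Delta=\operatorname{tr}(\mathcal P-\mathcal J)=d\operatorname{tr}P-\operatorname{tr}\mathcal J$.

Let $S_i$ be the support of $h_i$. For $v$ supported on $S_i$, put $\mathcal L_iv=Y(vh_i^\top+h_iv^\top)$. Differentiating (4) in a direction $\dot X$ gives

$$\dot X=\dot Y(\alpha I+M)+\sum_i\mathcal L_i\dot h_i,\qquad\operatorname{supp}\dot h_i\subseteq S_i .\tag{6}$$

**Proposition 2 (Atoms and degrees of freedom).** *At a regular point, let $n_+$ be the number of eigenvalues of $\alpha I+M$ that exceed 2. Then*

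$$\tfrac\alpha2\,(k^*-d\,n_+)\ \le\ \Delta\ \le\ \sum_i|S_i| .$$

*Proof.* Multiplying (6) on the right by $P$ gives $(\mathcal P-\mathcal J)\dot X=\sum_i(\mathcal L_i\dot h_i)P$. So $\mathcal P-\mathcal J$ has rank at most $\sum_i|S_i|$. Its eigenvalues are at most 1, which proves the upper bound.

The function (5) is at least $V(X')$, with equality at $X'=X$. Hence $\mathcal P-\mathcal J\succeq0$.

Let $A_i=Yh_ih_i^\top$. For $|t|<1$, multiplying $h_i$ and $D_{:i}$ by $\sqrt{1+t}$ preserves (4) for the data $X+tA_i$, with the same $Y$. Thus $\mathcal JA_i=0$.

The $A_i$ are linearly independent. Otherwise we could write $\sum_ic_iA_i=0$ with $\max_ic_i=1$. Multiplying each $h_i$ and $D_{:i}$ by $\sqrt{1-c_i}$ would then preserve (4) and remove an atom.

So $\dim\ker\mathcal J\ge k^*$. The eigenvectors of $\mathcal P$ with eigenvalue at least $\alpha/2$ span a subspace of codimension $dn_+$. On its intersection with $\ker\mathcal J$, the Rayleigh quotient of $\mathcal P-\mathcal J$ is at least $\alpha/2$. Since $\mathcal P-\mathcal J\succeq0$, the lower bound follows. ∎

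### 3.2 Evaluating the excess on Gaussian data

The next result shows that any improvement of the objective below the level

$$V_0=T\Big(\alpha-\tfrac{\alpha^2}2+\alpha\sqrt{\beta\gamma}-\tfrac{\alpha^2\gamma}2\Big)$$

has to be paid for in excess degrees of freedom. For the $s$-support norm, we set $\gamma=0$.

**Proposition 3.** *Under Assumption 1, for either row norm,*

$$\Delta/d=\langle I-\Xi^\top\Xi,\,P\rangle+O_P(T/\sqrt d),\tag{7}$$

$$\Delta/d\ge2\,(V_0-V(X))-O_P(T/\sqrt d).\tag{8}$$

*Proof.* We use the second-order Stein formula (Bellec and Zhang, 2021, Theorem 2.1 and equation (2.7)). For a Lipschitz map $f$ and independent Gaussian noise of variance $\sigma^2$, it states that

$$\mathbb E\big(\langle\Xi,f(X)\rangle-\sigma^2\operatorname{div}f(X)\big)^2=\sigma^2\,\mathbb E\|f(X)\|_F^2+\sigma^4\,\mathbb E\operatorname{tr}\big((\nabla f(X))^2\big).$$

Take $f=\alpha Y$ and $\sigma^2=1/d$. Since $\|\alpha Y\|_F\le\|X\|_F$ and $\operatorname{tr}\mathcal J^2\le dT$, the right side is at most $(2+\beta)T/d$. Therefore

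$$\operatorname{tr}\mathcal J/d=\langle\Xi,XP\rangle+O_P(\sqrt{T/d}).$$

Also $|\zeta^\top P\mathbf 1|\le\|\zeta\|\sqrt T=O_P(T/\sqrt d)$. Expanding $X$ gives (7).

The same bound on the cross term gives

$$\operatorname{tr}(XPX^\top)=\langle\Xi^\top\Xi,P\rangle+\beta\mathbf 1^\top P\mathbf 1+O_P(T/\sqrt d).$$

By (5) and the inequality $\|h\|_r^2\ge\|h\|_2^2+\gamma(\mathbf 1^\top h)^2$,

$$\operatorname{tr}(XPX^\top)\le2V(X)-\alpha\operatorname{tr}M-\alpha\gamma\mathbf 1^\top M\mathbf 1 .$$

Substituting in (7),

$$\Delta/d\ge\operatorname{tr}(P+\alpha M)+\mathbf 1^\top(\beta P+\alpha\gamma M)\mathbf 1-2V(X)-O_P(T/\sqrt d).$$

The arithmetic–geometric mean inequality, applied to each eigenvalue of $\alpha I+M$, gives

$$P+\alpha M\succeq(2\alpha-\alpha^2)I,\qquad\beta P+\alpha\gamma M\succeq(2\alpha\sqrt{\beta\gamma}-\alpha^2\gamma)I .$$

This proves (8). ∎

### 3.3 Concentration of the residual

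The matrix $Y$ is not Gaussian, but it is a $(1/\alpha)$-Lipschitz function of $X$. The map $X\mapsto Y(X)$ also commutes with orthogonal transformations on the left and signed permutations on the right, because $K$ is invariant under both.

We use Gaussian concentration in its standard form. A real $\Lambda$-Lipschitz function of $X$ has variance at most $\Lambda^2/d$. It exceeds its mean or median by $t$ with probability at most $e^{-dt^2/(2\Lambda^2)}$, and the same bound holds for the lower tail. The following consequence is proved in Appendix A.

**Lemma 4.** *Let $U\in\mathbb R^{d\times m}$ be a $(1/\alpha)$-Lipschitz function of $X$, and suppose that $\Sigma=\mathbb E\,U^\top U$ has norm at most $B$. For every $x\ge0$, with probability at least $1-2e^{-x}$,*

$$\|U^\top U-\Sigma\|\le C_{\alpha,B}\Big(\sqrt{\tfrac{m+x}d}+\tfrac{m+x}d\Big).$$

## 4 The elastic net selects about $T\sqrt d$ atoms

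We can now state the main result. In the parametrization of Le and White, the condition $\beta>\gamma$ says that the limiting cosine between samples exceeds $1-\nu$.

**Theorem 5 (Inner dimension of the elastic net).** *Under Assumption 1, with the elastic-net norm, the following hold whp.*

1. *If $\beta<\gamma$ and $\alpha^2<(1+\beta)/(1+\gamma)$, then $k^*(X)=T$. Every nonzero atom of every optimal pair is used by one sample and is proportional to that sample.*
2. *If $\beta>\gamma$, then*
$$c\,T\sqrt{\frac d{\log T}}\ \le\ k^*(X)\ \le\ C\,T\sqrt{d\log T}.$$

### 4.1 Memorization below the threshold

*Proof of part 1.* Define a candidate $Y$ by $y_t=\sqrt{1+\gamma}\,x_t/\|x_t\|$. By (2), uniformly over $t\ne t'$,

$$|\langle y_t,y_{t'}\rangle|=\frac{(1+\gamma)\beta}{1+\beta}+o(1)<\gamma .$$

It follows that

$$\|h\|_r^2-\|Yh\|^2=\sum_{t\ne t'}\big(\gamma|h_th_{t'}|-\langle y_t,y_{t'}\rangle h_th_{t'}\big)\tag{9}$$

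is nonnegative, and vanishes only when $h$ has at most one nonzero entry.

The numbers $\|x_t\|/\sqrt{1+\gamma}-\alpha$ are all positive. Let $H$ be the diagonal matrix of their square roots. Then (4) holds with $D=YH^\top$, so $Y=Y(X)$. By Lemma 1, every row of every optimal code matrix has at most one nonzero entry, and its atom is proportional to the corresponding $y_t$. All $T$ columns of $X-\alpha Y$ are nonzero, so $T$ rows are needed. ∎

### 4.2 The optimal value above the threshold

For the rest of this section, assume $\beta>\gamma$. Put

$$Y_0=\sqrt\gamma\,w\mathbf 1^\top+\Xi,\qquad\kappa^2=\tfrac12\,\mathbb E\|y_1-y_2\|^2 .$$

**Lemma 6.**

1. *Whp, $V_0-CT\varepsilon\le V(X)\le V_0-cT\varepsilon$.*
2. *The bound $\|Y-Y_0\|_F^2\le CT\varepsilon$ holds whp and in expectation.*
3. *We have $\kappa^2\ge1-C\varepsilon$.*

The proof is in Appendix B. The idea is that above the threshold it pays to share atoms between samples in order to represent the mean. Assigning the shared atoms to pairs of samples whose noise is unusually correlated gains order $T\varepsilon$ in the objective. By (8), this gain gives

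$$\Delta\ge c\,dT\varepsilon\quad\text{whp.}\tag{10}$$

### 4.3 The lower bound

By Proposition 2 and (10), the codes have at least $c\,dT\varepsilon$ nonzero entries. We show that these cannot be placed in a small number of dense rows.

**Lemma 7 (Each atom is used by few samples).** *Whp, every $h$ with $\|Yh\|=\|h\|_r$ has at most $C\log T$ nonzero entries.*

*Proof.* Let $m=\lceil C_1\log T\rceil$, where $C_1$ is chosen below. The other constants in this proof do not depend on $C_1$. Note that $m=o(d)$.

Suppose that $h$ has more than $2m$ nonzero entries. Its support then contains $m$ disjoint pairs $(t_j,t_j')$ such that the two entries in each pair have the same sign. Let $B\in\mathbb R^{T\times m}$ have the orthonormal columns $(e_{t_j}-e_{t'_j})/\sqrt2$.

For small $v$ we have $\|h\pm Bv\|_1=\|h\|_1$. Add the two inequalities $\|Y(h\pm Bv)\|^2\le\|h\pm Bv\|_r^2$ and use the equality at $h$. This gives $\|YBv\|^2\le\|v\|^2$, so $\|YB\|\le1$.

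There are at most $T^{2m}$ matrices $B$ of this form. For large $C_1$, it therefore suffices to prove that each fixed one satisfies

$$\Pr(\|YB\|\le1)\le e^{-cm^2}.\tag{11}$$

Let $U=YB$, with columns $u_j$. The samples are exchangeable, and swapping the members of a pair changes the sign of one column. The law of $U$ is thus invariant under signed permutations of its columns. In particular, $\mathbb E\,U^\top U=\kappa^2I$, where $\kappa^2\le2(1+\gamma)$.

We first bound the correlations between columns from below. Extend $B$ to $n=\lfloor T/2\rfloor\ge2d$ disjoint pairs, which extends $U$ to a matrix $\widehat U\in\mathbb R^{d\times n}$. Its rank is at most $d$, so $\|\widehat U^\top\widehat U\|_F^2\ge\|\widehat U\|_F^4/d$, as in the bound of Welch (1974). Taking expectations,

$$n\,\mathbb E\|u_1\|^4+n(n-1)\,\mathbb E\langle u_1,u_2\rangle^2\ge n^2\kappa^4/d .$$

Lemma 4, applied to one column, gives $\mathbb E\|u_1\|^4=\kappa^4+O(1/d)$. Together with Lemma 6(3), this yields $\mathbb E\langle u_1,u_2\rangle^2\ge1/(3d)$.

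These correlations spread out the spectrum of $U^\top U$. Put $\delta=\sqrt{m/d}$, and let $\lambda$ be a uniformly chosen eigenvalue of $U^\top U-\kappa^2I$. Then

$$\mathbb E\lambda=0,\qquad\mathbb E\lambda^2\ge\frac{m-1}{3d}\ge\frac{\delta^2}4,\qquad\mathbb E\lambda^4\le C\delta^4,$$

where the last bound comes from integrating the tail in Lemma 4. Hölder's inequality gives

$$2\,\mathbb E\lambda_+=\mathbb E|\lambda|\ge(\mathbb E\lambda^2)^{3/2}/(\mathbb E\lambda^4)^{1/2}\ge c\delta .$$

By the Paley–Zygmund inequality, $\Pr(\lambda\ge c_1\delta)\ge c_1$ for some $c_1\in(0,1)$.

Since $\delta\ge\sqrt{C_1}\,\varepsilon$, Lemma 6(3) lets us choose $C_1$ so large that $1-\kappa^2\le c_1\delta/2$. An eigenvalue $\lambda\ge c_1\delta$ then corresponds to a singular value of $U$ of at least $1+c_1\delta/5$. Hence

$$f=\sum_{j=1}^m(\sigma_j(U)-1)_+\qquad\text{satisfies}\qquad\mathbb Ef\ge cm\delta .$$

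The vector of singular values is 1-Lipschitz in the Frobenius norm, so $f$ is a $(\sqrt m/\alpha)$-Lipschitz function of $X$. Gaussian concentration gives

$$\Pr(f=0)\le\exp\big(-\alpha^2d(\mathbb Ef)^2/(2m)\big)\le e^{-cm^2},$$

which is (11). ∎

*Proof of the lower bound in Theorem 5(2).* By (4), Lemma 7 applies to every row of $H$. Proposition 2 and (10) give

$$c\,dT\varepsilon\le\Delta\le\sum_i|S_i|\le Ck^*\log T .$$

Hence $k^*\ge cT\sqrt{d/\log T}$. ∎

### 4.4 The upper bound

*Proof of the upper bound in Theorem 5(2).* By Proposition 2, it suffices to show that $n_+\le CT\varepsilon$ and $\Delta\le CdT\varepsilon$ whp. Both will follow from a bound on the spectrum of $\Gamma=\alpha I+M-I$.

Let $Y^\perp=(I-ww^\top)Y$. By (4) we have $Y\Gamma=X-Y$, and so $Y^\perp\Gamma=(I-ww^\top)(Y_0-Y)$. Write $\|\Gamma\|_1$ for the sum of the absolute entries of $\Gamma$. By Lemma 6, whp,

$$\|Y^\perp\Gamma\|_F^2\le CT\varepsilon,\qquad\|\Gamma\|_1\le T+\sum_i\|h_i\|_1^2\le T+\frac{2V(X)}{\alpha\gamma}\le CT.\tag{12}$$

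**Step 1: $Y^\perp$ is well conditioned on sparse vectors.** By exchangeability, $\mathbb E\,Y^{\perp\top}Y^\perp=aI+b\mathbf 1\mathbf 1^\top$, where $a=\frac12\mathbb E\|y_1^\perp-y_2^\perp\|^2$. Lemma 6(2) gives $a\to1$.

The reflection $2ww^\top-I$ preserves the law of $X$ and changes the sign of $Y^\perp$, so $\mathbb EY^\perp=0$. Each of the $d$ coordinates of $Y^\perp\mathbf 1$ has variance at most $T/(\alpha^2d)$. Therefore $0\le a+bT\le\alpha^{-2}$, and $|b|\le C/T$.

Let $q=\lfloor c_2d/\log T\rfloor$ for a small constant $c_2$. For $|S|=q$, the mean Gram matrix of $Y^\perp_S$ is $I+o(1)$ in operator norm. Apply Lemma 4 with $x=2q\log T$ and take a union bound over $S$. Whp, all these submatrices have singular values in $[1/2,2]$.

Following Candès et al. (2006), split any $v\in\mathbb R^T$ into blocks $v_0,v_1,\dots$ of $q$ coordinates, in decreasing order of magnitude. Then $\sum_{j\ge1}\|v_j\|\le\|v\|_1/\sqrt q$ and $\|v_0\|\le2\|Y^\perp v\|+4\sum_{j\ge1}\|v_j\|$. Hence

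$$\|v\|\le2\|Y^\perp v\|+C\varepsilon\|v\|_1\qquad\text{for all }v.\tag{13}$$

**Step 2: the spectrum of $\Gamma$.** The function $\phi(x)=\min(x,\sqrt x)$ is concave on $[0,\infty)$. Considering which term in (13) is larger gives $\phi(\|v\|^2)\le16\|Y^\perp v\|^2+C\varepsilon\|v\|_1$. By Jensen's inequality for each diagonal entry of $\phi(\Gamma^2)$, followed by (12),

$$\operatorname{tr}\phi(\Gamma^2)\le\sum_t\phi(\|\Gamma_{:t}\|^2)\le16\|Y^\perp\Gamma\|_F^2+C\varepsilon\|\Gamma\|_1\le CT\varepsilon .$$

Since $n_+$ counts the eigenvalues of $\Gamma$ above 1, we get $n_+\le CT\varepsilon$.

**Step 3: the excess.** Write $P/\alpha=(I+\Gamma)^{-1}=I-\Gamma+W$, where $W=\Gamma^2(I+\Gamma)^{-1}$. Because $I+\Gamma\succeq\alpha I$, we have $0\preceq W\preceq\phi(\Gamma^2)/\alpha$. Using (2) and $I-\Xi^\top\Xi\preceq I$,

$$\langle I-\Xi^\top\Xi,P\rangle\le C\varepsilon\,(T+\|\Gamma\|_1)+\alpha\operatorname{tr}W\le CT\varepsilon .$$

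By (7), $\Delta\le CdT\varepsilon$ whp. Thus $k^*\le CdT\varepsilon=CT\sqrt{d\log T}$. ∎

## 5 Pure noise can require order $dT$ atoms

The previous section charged one degree of freedom to each nonzero code entry. For the $s$-support norm, we can do better. All but a bounded number of directions in each row are held in place by curvature, and together those directions contribute little to $\Delta$.

**Theorem 8 (The Carathéodory bound on random data).** *For every $\alpha\in(0,1)$ there are constants $c,C_0>0$ with the following property. Suppose that Assumption 1 holds with $\beta=0$ and $T\ge C_0d$. Let $\|\cdot\|_r$ be the $s$-support norm with $s=\lceil32d/\log(T/d)\rceil$. Then, whp,*

$$c\,dT\le k^*(X)\le dT .$$

*Proof.* Only the lower bound needs proof. Here $K$ consists of the matrices with $\|Y_S\|\le1$ whenever $|S|\le s$. Put $\ell=\log(T/d)$. Then $s\le33d/\ell$, so a large $C_0$ makes $s/d$ as small as we wish. The number of sets of size $s$ is at most $(eT/s)^s\le e^{2\ell s}\le e^{66d}$.

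**Step 1: the excess is of order $dT$.** We claim that every $Y\in K$ has $\|Y\|_F^2\le T/4$. Suppose not. Since all columns have norm at most 1, at least $T/7$ of them have $\|y_t\|^2\ge1/8$.

Let $z\sim N(0,I/d)$, and count the indices with $|\langle y_t,z\rangle|>2/\sqrt s$. When $\|z\|\le2$ there are fewer than $s$ of them, so the expected count is at most $s+Te^{-d/2}\le d$. On the other hand, for large $C_0$ the expected count is at least

$$\tfrac T7\Pr\big(|N(0,1)|>\sqrt\ell\big)\ge\tfrac T7e^{-2\ell/3}=\tfrac d7e^{\ell/3}>d .$$

This proves the claim. Consequently,

$$V(X)\le\alpha\|X\|_F\|Y\|_F-\tfrac{\alpha^2}2\|Y\|_F^2\le T\big(\tfrac\alpha2-\tfrac{\alpha^2}8\big)+o_P(T).$$

By (8) and (1), whp,

$$\Delta\ge\alpha dT/5,\qquad\sum_i\|h_i\|^2\le2V(X)/\alpha\le T.\tag{14}$$

**Step 2: optimal rows are $s$-sparse.** By symmetry under signed permutations, $\mathbb E\,Y^\top Y=\rho^2I$, and $\rho\le1/2$ by Step 1.

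Lemma 4, applied to each $X_S$ with $x=67d$, shows that $X/C\in K$ whp for some $C\ge1$. On that event,

$$\alpha\|X\|_F\|Y\|_F\ge V(X)\ge g_X(X/C)\ge\alpha\|X\|_F^2/(2C),$$

which implies $\rho\ge c$. Lemma 4 with $m=2$ and $x=3\log T$ now shows that, whp, every two columns of $Y$ are linearly independent.

Suppose that $\|Yh\|=\|h\|_r=1$. Put $u=Yh$ and $z=Y^\top u$, and write $z_S$ for $z$ with the entries outside $S$ set to zero. Then $\|z_S\|\le1$ for $|S|\le s$. Write $h$ as a convex combination of $s$-sparse unit vectors. Since $\langle z,h\rangle=1$, each of them equals $z_S$ for a set $S$ of $s$ largest entries of $|z|$, and such sets have $\|z_S\|=1$.

Every such set satisfies $Yz_S=u$, because $\langle u,Yz_S\rangle=1\ge\|Yz_S\|$. If the $s$th and $(s+1)$st largest entries of $|z|$ were equal and nonzero, exchanging their indices $t,t'$ would give $z_ty_t=z_{t'}y_{t'}$. This contradicts linear independence. So $z_S$ is unique and equals $h$.

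Thus $|S_i|\le s$ for every row. The matrix $Q_i=I-Y_{S_i}^\top Y_{S_i}$ is positive semidefinite, and (4) gives $Q_ih_i=0$, where we identify $h_i$ with its restriction to $S_i$. The supports are locally constant, so this equation also holds near $X$.

**Step 3: each $Q_i$ has few small eigenvalues.** Fix $S$ with $|S|=s$, and put

$$f_S=\Big(\sum_j\big(\sigma_j(Y_S)-\tfrac58\big)_+^2\Big)^{1/2}.$$

Since $\rho\le1/2$ and $s/d$ is small, Lemma 4 with $x=2$ shows that $f_S$ has median zero. It is $(1/\alpha)$-Lipschitz, so $\Pr(f_S>12/\alpha)\le e^{-72d}$.

By a union bound, whp every such $Y_S$ has at most $j_0=(96/\alpha)^2$ singular values above $3/4$. The same holds for smaller sets by interlacing. Hence each $Q_i$ has at most $j_0$ eigenvalues below $7/16$. Let $\mathcal N_i$ be the span of their eigenvectors. Let $Q_i^+$ be the inverse of $Q_i$ on $\mathcal N_i^\perp$ and zero on $\mathcal N_i$.

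**Step 4: counting.** Differentiating $Q_ih_i=0$ gives

$$Q_i\dot h_i=(\dot Y^\top Yh_i+Y^\top\dot Yh_i)_{S_i}=\mathcal L_i^*\dot Y .$$

So $\dot h_i=Q_i^+\mathcal L_i^*\dot Y+v_i$ for some $v_i\in\mathcal N_i$. Define

$$\mathcal B=\alpha\mathcal P^{-1}\succeq\alpha I,\qquad\mathcal S=\sum_i\mathcal L_iQ_i^+\mathcal L_i^*\succeq0 .$$

Equation (6) becomes $\dot X=(\mathcal B+\mathcal S)\dot Y+\sum_i\mathcal L_iv_i$. The symmetric operator $\alpha(\mathcal B+\mathcal S)^{-1}-\mathcal J$ therefore has rank at most $j_0k^*$, and its eigenvalues are at most 1. Since $\mathcal B^{-1}-(\mathcal B+\mathcal S)^{-1}\preceq\mathcal B^{-1}\mathcal S\mathcal B^{-1}$, we obtain

$$\Delta\le j_0k^*+\operatorname{tr}\mathcal S/\alpha .$$

Because $\|Y_{S_i}\|\le1$, we have $\|\mathcal L_i\|\le2\|h_i\|$. By (14),

$$\operatorname{tr}\mathcal S\le\sum_is\cdot\tfrac{16}7\cdot4\|h_i\|^2\le10sT .$$

Choose $C_0$ so that $s/d\le\alpha^2/100$. Then (14) gives $k^*\ge\alpha dT/(10j_0)$. ∎

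## 6 Consequences for selecting the inner dimension

The first consequence concerns certificates that depend on the data. Haeffele and Vidal (2017, Theorem 1) show that a local minimum of (1) with some $(D_{:i},h_i)=(0,0)$ is optimal for the convex problem. Such a local minimum can exist only when $k>k^*(X)$. Likewise, a method that adds one atom per round needs at least $k^*(X)$ rounds to reach the exact optimum. Theorems 5 and 8 bound both costs from below on random data.

The guarantee of Le and White instead assumes that $R_k$ is convex. For norm regularizers, this forces $R_k=R_\infty$. Indeed, a convex and positively homogeneous function is subadditive, and $R_k(uh^\top)\le\|u\|\|h\|_r$, so $R_k\le R_\infty$. Convexity therefore requires $k\ge k^*(X)$ for every $X$. By Theorem 5, it is incompatible with $k\le T$ for the unsmoothed elastic net in the regime we consider.

The worst case is larger still. The following example adapts the bipartite completely positive matrices of Drew et al. (1994).

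**Proposition 9.** *Fix $\gamma>0$, and let $d,T$ grow as in Assumption 1. For all large $d$, the elastic-net regularizer $R_k$ is convex only if $k\ge\lfloor T/d\rfloor\lfloor d^2/4\rfloor$.*

*Proof.* Split $d$ indices into two parts of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. Let $N$ be the adjacency matrix joining distinct indices in the same part. For $0<\eta<\min(\gamma,1/d)$, the matrix $B=(I+\gamma\mathbf 1\mathbf 1^\top-\eta N)^{1/2}$ is invertible.

Form $Y$ from $\lfloor T/d\rfloor$ independently and uniformly rotated copies of $B$, padded with zero columns. Whp, inner products between different copies are below $\gamma$ in absolute value. Fix such a $Y$. The computation (9) shows that $Y\in K$. It also shows that a nonzero $h$ with $\|Yh\|=\|h\|_r$ is supported within one copy, either on one index or on two indices in opposite parts.

Let $H$ have a row $e_t+e_{t'}$ for each such pair, and put $X=Y(\alpha I+H^\top H)$. By Lemma 1, $Y=Y(X)$. Any optimal $H'$ has a block-diagonal Gram matrix and satisfies $YH'^\top H'=YH^\top H$. Each copy of $B$ is invertible, so $H'^\top H'=H^\top H$. Thus $H'$ needs a separate row for every pair. ∎

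The threshold for convexity of the elastic-net regularizer is therefore $\Theta(dT)$.

## 7 Related work

Bach et al. (2008) introduced the elastic-net decomposition norm, derived formula (5), and treated the two endpoint norms. They also raised the question of how large the dictionary must be. The general upper bound $dT$ appears in Bach (2013) and Haeffele and Vidal (2017). The question of where the elastic net falls relative to $d$ and $T$ is from Le and White (2016). The matrix norm induced by the $s$-support norm is a case of the norms studied by Richard et al. (2014).

The closest lower bounds concern constructed instances. Pełczyński and Tomczak-Jaegermann (1988) showed that the Carathéodory bound for optimal nuclear representations is attained by suitable normed spaces and operators. Completely positive factorizations can also require quadratically many terms (Drew et al., 1994; Bomze et al., 2015). In Theorems 5 and 8, the regularizers are standard and the samples are independent Gaussians. Theorem 5 also shows that the size on such data has a different order from the worst case. Phase transitions for dictionary learning on random data have been studied by Kabashima et al. (2016), but they concern recovery of a planted dictionary of prescribed size.

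Our method builds on the degrees-of-freedom calculus that follows from Stein (1981). For the lasso, it counts active variables (Zou et al., 2007). Vaiter et al. (2017) treat curved regularizers and use definability to discard exceptional points, and Poon and Peyré (2019) treat continuously parametrized atoms. Subtracting the degrees of freedom of a frozen model is in the spirit of the search degrees of freedom of Tibshirani (2015). Our contribution is to bound the dictionary size from both sides by this difference, and to control each atom's share through concentration of the residual.

## 8 Conclusion and Discussion

We have shown that the dictionary size of the elastic net does not interpolate between those of the subspace and sparse coding objectives. On Gaussian data it jumps from $T$ to about $T\sqrt d$ when the cosine between samples passes $1-\nu$. For the $s$-support norm, noise alone can reach the order of the Carathéodory bound. Guarantees that require the factorization to attain the convex optimum cannot be extended below these sizes.

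Our results have two main limitations. First, the bounds in Theorem 5 differ by a factor of $\log T$. The proof determines $\Delta$ up to constants, and the loss comes from allowing each atom $C\log T$ excess degrees of freedom. We expect the upper bound to be the true order, but we have not proved this. The critical case $\beta=\gamma$ is also open.

Second, the results concern exact optimality. In the setting of Theorem 5(2), taking $\theta=0$ in Appendix B gives $T+1$ atoms whose objective is within a factor $1+O(\sqrt{(\log T)/d})$ of the optimum. Our bounds are therefore consistent with the small objective differences that Le and White observe, and they do not decide whether alternating minimization finds the best solution at a fixed small $k$. Determining how the objective gap decays between $k=T$ and $k=k^*(X)$ is a natural next step.

## Appendix A. Proof of Lemma 4

Fix a unit vector $v$. The function $\|Uv\|$ is $(1/\alpha)$-Lipschitz and has second moment $v^\top\Sigma v$. The variance bound places its mean within $1/(\alpha\sqrt d)$ of $\sqrt{v^\top\Sigma v}$.

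Put $\eta=(1+t)/(\alpha\sqrt d)$. With probability at least $1-2e^{-t^2/2}$, we have $\big|\|Uv\|-\sqrt{v^\top\Sigma v}\big|\le\eta$, and hence

$$|v^\top(U^\top U-\Sigma)v|\le2\sqrt B\,\eta+\eta^2 .$$

Take $t^2=2(x+m\log9)$ and a union bound over a $1/4$-net of the unit sphere with at most $9^m$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. ∎

## Appendix B. Proof of Lemma 6

Put

$$G=Y_0^\top Y_0-I-\gamma\mathbf 1\mathbf 1^\top=\Xi^\top\Xi-I+\sqrt\gamma\,(\zeta\mathbf 1^\top+\mathbf 1\zeta^\top).$$

The variables $\|\Xi\|_F^2-T$, $\ \zeta^\top\mathbf 1$ and $\|\Xi\mathbf 1\|^2/T-1$ have mean zero and variance $O(T/d)$. Therefore

$$g_X(Y_0)-V_0,\qquad\operatorname{tr}G,\qquad\mathbf 1^\top G\mathbf 1/T\qquad\text{are all }O_P(\sqrt{T/d})=o_P(T\varepsilon).\tag{15}$$

**A graph of correlated pairs.** Let $p=T^{-1/4}$, and let $\tau$ be the value that the cosine between $\xi_1$ and $\xi_2$ exceeds with probability $p$. This cosine has the law of $z_1/\|z\|$ for $z\sim N(0,I_d)$. Since

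$$\Pr\big(z_1\ge\tfrac12\sqrt{\log T},\ \|z\|\le2\sqrt d\big)\ge T^{-1/8-o(1)}-e^{-d/2}>p,$$

we have $\tau\ge\varepsilon/4$.

Let $A$ be the adjacency matrix of the graph that joins $t\ne t'$ when the cosine between $\xi_t$ and $\xi_{t'}$ exceeds $\tau$. Each degree is binomial with parameters $T-1$ and $p$. Whp, all degrees lie in $[pT/2,2pT]$.

**A trial factorization.** Put $m_0=1-\alpha$, $\ m_1=\sqrt{\beta/\gamma}-1$ and $\theta=\min(m_0/2,m_1)>0$. Define $N=\big(A-p(\mathbf 1\mathbf 1^\top-I)\big)/(pT)$ and

$$M'=m_0I+\frac{m_1}T\mathbf 1\mathbf 1^\top+\theta N=\Big[\Big(m_0+\frac\theta T\Big)I+\frac\theta{pT}A\Big]+\frac{m_1-\theta}T\mathbf 1\mathbf 1^\top .\tag{16}$$

The bracketed matrix is nonnegative and, whp, diagonally dominant. It is then a nonnegative combination of the matrices $e_te_t^\top$ and $(e_t+e_{t'})(e_t+e_{t'})^\top$. Hence $M'=H'^\top H'$ for an entrywise nonnegative $H'$.

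For nonnegative $h$, we have $\|h\|_r^2-\|Y_0h\|^2=-h^\top Gh$. Identity (3), applied to $Y_0$, $H'$ and $D'=Y_0H'^\top$, gives

$$V(X)\le g_X(Y_0)+\tfrac12\|X-Y_0(\alpha I+M')\|_F^2-\tfrac\alpha2\langle G,M'\rangle .\tag{17}$$

**The squared error in (17).** By the choice of $m_0$ and $m_1$,

$$Y_0(\alpha I+M')-X=m_1\Xi\mathbf 1\mathbf 1^\top/T+\theta Y_0N,$$

and $\mathbb E\|\Xi\mathbf 1\mathbf 1^\top/T\|_F^2=1$. Column $t$ of $Y_0N$ is

$$\frac1{pT}\sum_{t'\ne t}(A_{t't}-p)(\sqrt\gamma\,w+\xi_{t'}).$$

Given $\xi_t$, the summands are independent. Each has mean $\mathbb E[A_{t't}\xi_{t'}\mid\xi_t]$. This vector has norm at most $p\varepsilon$, because the integral of a standard normal variable over an event of probability $p$ is at most $p\sqrt{2\log(1/p)}$. Each summand has second moment at most $Cp$, because $\|\xi_{t'}\|$ is independent of $A_{t't}$. Therefore

$$\mathbb E\|Y_0N\|_F^2\le T\big(\varepsilon^2+CT^{-3/4}\big)=o(T\varepsilon),$$

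and the squared error is $o_P(T\varepsilon)$.

**The gain in (17).** By (2), whp every edge has $\langle\xi_t,\xi_{t'}\rangle\ge\tau/2$. The degree bounds give

$$\frac{\langle G,A\rangle}{pT}\ge\frac{T\tau}4-4\sqrt\gamma\,\|\zeta\|_1\ge\frac{T\varepsilon}{16}-O_P(T/\sqrt d).$$

With (15) and (16), this shows that $\langle G,M'\rangle\ge cT\varepsilon$ whp. Hence $V(X)\le V_0-cT\varepsilon$ whp.

**The lower bound on $V(X)$.** By (2), whp $\|Y_0h\|^2\le\|h\|_2^2+(\gamma+C\varepsilon)\|h\|_1^2$ for all $h$. So $Y_1=(1-C'\varepsilon)Y_0$ lies in $K$ for a suitable constant $C'$. By (15), $V(X)\ge g_X(Y_1)\ge V_0-CT\varepsilon$ whp. This completes part 1.

**Part 2.** The function $g_X$ is $\alpha^2$-strongly concave, and $Y$ maximizes it over $K$. Whp,

$$\tfrac{\alpha^2}2\|Y-Y_1\|_F^2\le V(X)-g_X(Y_1)\le CT\varepsilon,$$

and hence $\|Y-Y_0\|_F^2\le CT\varepsilon$. The function $\|Y-Y_0\|_F$ is $(1+1/\alpha)$-Lipschitz, so its variance is $O(1/d)$. The bound therefore also holds in expectation.

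**Part 3.** Let $\bar x,\bar y$ be the means of the columns of $X,Y$, and let $\widetilde X,\widetilde Y$ be the centered matrices. Then

$$V(X)=g_{\widetilde X}(\widetilde Y)+T\big(\alpha\langle\bar x,\bar y\rangle-\tfrac{\alpha^2}2\|\bar y\|^2\big).$$

Taking $h=\mathbf 1$ in the definition of $K$ gives $\|\bar y\|^2\le\gamma+1/T$. Whp, $\|\bar x\|\le\sqrt\beta+\varepsilon$. The function $t\mapsto\alpha\sqrt\beta\,t-\alpha^2t^2/2$ increases up to $t=\sqrt\beta/\alpha>\sqrt\gamma$. The second term is thus at most $T(\alpha\sqrt{\beta\gamma}-\alpha^2\gamma/2+C\varepsilon)$.

Put $a=\|\widetilde Y\|_F/\sqrt T\le\sqrt{1+\gamma}$. Whp, $\|\widetilde X\|_F\le(1+\varepsilon)\sqrt T$, so the first term is at most $T(\alpha a-\alpha^2a^2/2+C\varepsilon)$. Comparing with $V(X)\ge V_0-CT\varepsilon$ gives

$$\alpha a-\tfrac{\alpha^2}2a^2\ge\alpha-\tfrac{\alpha^2}2-C\varepsilon .$$

The left side has derivative at least $\alpha(1-\alpha)$ on $[0,1]$, so $a\ge1-C\varepsilon$ whp. The variance of $a$ is at most $1/(\alpha^2dT)$, so also $\mathbb Ea\ge1-C\varepsilon$. Finally, exchangeability gives

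$$\kappa^2=\frac{\mathbb E\|\widetilde Y\|_F^2}{T-1}\ge(\mathbb Ea)^2\ge1-C\varepsilon .\qquad∎$$
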